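\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sh}{\mathsf S}
\newcommand{\U}{\mathcal U}

\title{Global Convergence of Sparse Mirror Descent\\ in Average Ensemble Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic mirror descent (SMD) on a large average ensemble, such as a two-layer neural network, is described by a nonlinear partial differential equation. The standard criteria for such an equation to minimize the risk assume that its solution converges, and they give no rate. We show that a classical mirror potential removes both limitations. The potential is the Euclidean one plus an $\ell_1$ term, of arbitrarily small weight $\kappa>0$, on the output layer. Both layers are trained with the same step size, without added noise, weight decay or re-initialization. For wide two-layer ReLU networks we prove convergence to the Bayes risk for every distribution with bounded inputs and labels. Under an anti-concentration condition on the inputs, one pass of SMD comes within $\epsilon$ of the best predictor of Barron norm $B$. The number of samples is polynomial in the dimension, $B$, $1/\epsilon$ and $\log(1/\kappa)$. The width is exponential in the dimension in general, and polynomial for sparse targets under a sparse initialization. For smooth homogeneous base learners the polynomial bound holds for every input distribution.
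\end{abstract}

\section{Introduction}

Wide neural networks are fitted by local methods on non-convex objectives, and they usually reach a small risk. An explanation has to involve both the model and the algorithm.

A basic model in which features are learned is the \emph{average ensemble}, whose output is the mean of many copies of one base learner. Two-layer networks are the main example. The functions they represent with bounded norm form the Barron class, which can be approximated and estimated without the curse of dimensionality \cite{barron,bach}. These statements concern global minimizers of the risk. They do not say that training finds one.

On the algorithmic side, SMD \cite{ny} generalizes stochastic gradient descent (SGD) through the choice of a potential. Kargin, Salehi and Hassibi \cite{ksh} derived the partial differential equation (PDE) that SMD follows on a large ensemble over a bounded time interval. They asked how the potential affects the performance of the trained model.

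In this paper we show that the potential can by itself guarantee global convergence at a polynomial rate. The algorithm differs from SGD only in that the output weights are soft-thresholded, and the threshold may be exponentially small.

\subsection{Contributions and Prior Work}

We prove three results for the elastic-net potential. Theorem~\ref{thm:pde} bounds the excess risk of the mean-field PDE over the Barron ball, with constants polynomial in the dimension. Theorem~\ref{thm:smd} gives the same bound for the last iterate of single-sample SMD at finite width. Theorem~\ref{thm:all} removes all regularity conditions on the data, at the price of the polynomial rate. None of them assumes convergence or boundedness of the trajectory, or any relation between labels and inputs.

Mean-field limits for SGD were obtained in \cite{mmn,cb,ss,rve}. Chizat and Bach \cite{cb} proved that the flow of a homogeneous model is globally optimal \emph{if it converges}. The criteria of Wojtowytsch \cite{woj} and of Petit, Poon and Peyr\'e \cite{ppp} are also conditional. The rates for ReLU networks in \cite{cccf} are local, and the uniform-in-time finite-width bounds of \cite{gb} take the decay of the mean-field loss as a hypothesis. Unconditional guarantees are available when the features move slowly compared with their weights \cite{chizat}, or with Langevin noise \cite{nws,chizatL}, where the general bounds are exponential in the inverse temperature.

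The closest result is that of Wei, Lee, Liu and Ma \cite{wllm}. They obtain polynomial time at infinite width, for a regularized empirical loss, by continually re-initializing a small fraction of the neurons. We borrow from \cite{cb,wllm} the idea that a homogeneous neuron in a descent direction grows exponentially. Two ingredients are new here. We show that the potential releases unused neurons in a descent direction at many different times, which replaces re-initialization. We also control the motion of the residual although the weights may diverge, which replaces regularization.

SMD with our potential is the linearized Bregman iteration \cite{yogd}. Bungert, Roith, Tenbrinck and Burger \cite{brtb} proposed it for training sparse networks, and observed that it activates parameters gradually. Their convergence theory and that of \cite{lsb} require convexity or a Polyak--\L ojasiewicz condition. The inverse scale space flow of \cite{hrbb} learns Barron functions, but it is a convex flow on measures in which features do not move.

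\section{Preliminaries}

\subsection{Notations}
The Euclidean norm is $|\cdot|$. For a probability measure $\mu$, the expectation, $L^2$ norm and inner product are $\E_\mu$, $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. The Clarke subdifferential of a Lipschitz function $\phi$ is $\partial\phi$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\subsection{Problem Setup}
We observe independent samples $z^k=(x^k,y^k)$ from a distribution $\mu$. A neuron has parameter $\theta=(a,w)\in\R\times\R^p$ and computes $\sigma(x,\theta)=a\,\phi(x,w)$. The ensemble and its risk are
\[
h(x)=\frac1n\sum_{i=1}^n\sigma(x,\theta_i),\qquad R(h)=\E_\mu\,\ell(y,h(x)).
\]
The \emph{residual} of $h$ is $r(z)=-\partial_2\ell(y,h(x))$. An empirical measure is an admissible choice of $\mu$, so repeated sampling from a finite dataset is included.

Fix a closed set $\U$ of unit vectors in $\R^p$, by default the whole sphere. For $B\ge1$ let
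\[
R_B^\star=\inf\Big\{R(h^\star):\ h^\star=\int_\U\phi(\cdot,u)\,\nu(du),\ \ \nu\text{ a signed measure},\ |\nu|(\U)\le B\Big\}.
\]
For the ReLU this is the optimal risk over the Barron ball of radius $B$.

\subsubsection{Stochastic Mirror Descent Updates}
We use the strongly convex potential
\begin{equation}\label{eq:psi}
\psi(\theta)=\tfrac12|\theta|^2+\kappa|a|+\kappa'\|w\|_1,\qquad 0<\kappa\le1,\quad \kappa'\ge0 .
\end{equation}
Its conjugate $\psi^*$ is half the squared distance to the box $[-\kappa,\kappa]\times[-\kappa',\kappa']^p$. The map $\Sh=\nabla\psi^*$ is coordinatewise soft thresholding. Each neuron carries a mirror variable $\omega=(\alpha,\xi)$ with $\theta=\Sh(\omega)$, so that $a=\operatorname{sign}(\alpha)(|\alpha|-\kappa)_+$. With step size $\eta$, the updates are
\begin{equation}\label{eq:smd}
\omega_i^{k+1}=\omega_i^k+\eta\,r^k(z^{k+1})\,\nabla\sigma(x^{k+1},\theta_i^k),\qquad \theta_i^k=\Sh(\omega_i^k).
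\end{equation}
Here $r^k$ is the residual of the current ensemble $h^k$, and $\nabla\sigma=(\phi,a\nabla\phi)$ for a fixed measurable selection $\nabla\phi(x,w)\in\partial\phi(x,w)$. The scaling of \cite{ksh} is $\eta=\tau/n$, and $\kappa=\kappa'=0$ would be SGD.

\emph{We want to bound $R(h^K)-R_B^\star$ with no hypothesis on the behavior of the iterates.}

\section{Main Result}

All our results use the following conditions.

\begin{assump}\label{as:1}\mbox{}
\begin{itemize}
\item[(i)] $\phi$ is measurable, and each $\phi(x,\cdot)$ is $1$-Lipschitz and positively $1$-homogeneous. It obeys the chain rule: along any absolutely continuous curve $w_t$, for almost every $t$, we have $\frac d{dt}\phi(x,w_t)=g\cdot\dot w_t$ for all $g\in\partial\phi(x,w_t)$.
\item[(ii)] $\ell(y,\cdot)$ is nonnegative and convex, its derivative is $1$-Lipschitz, and $\ell(y,0)\le1$.
\item[(iii)] The hidden weights $w_i^0$ are independent with law $\rho^0$, and $m_2:=\E|w^0|^2<\infty$. We start from $\alpha_i^0=0$ and $\xi_i^0=w_i^0+\kappa'\operatorname{sign}(w_i^0)$, so that $\theta_i^0=(0,w_i^0)$.
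\end{itemize}
\end{assump}

The chain rule holds if $\phi(x,\cdot)$ is $C^1$ away from the origin. It also holds if $\phi(x,\cdot)$ is semialgebraic or, more generally, definable in an o-minimal structure \cite[Theorem 5.8]{ddkl}. Condition (ii) covers the squared, logistic and Huber losses with $|y|\le1$. For the polynomial rates we add one more condition.

\begin{assump}\label{as:2}
There is $A\ge1$ such that $\E_\mu|\nabla\phi(x,w')-\nabla\phi(x,w)|\le A|w'-w|/|w|$ for all $w\ne0$ and all $w'$.
\end{assump}

The initialization enters the bounds through the small-ball quantities
\begin{equation}\label{eq:beta}
\beta_T=\inf_{u\in\U,\ 0\le\lambda\le\kappa}\rho^0\{w:|w-\lambda u|<\kappa T^{-3}\},\qquad
\Gamma_T=\log\frac{eT}{\kappa\beta_T}.
\end{equation}
We assume $\beta_T>0$. Each ball in \eqref{eq:beta} contains a cube of side $\kappa T^{-3}/\sqrt p$. Hence, for $T\ge2$,
\begin{equation}\label{eq:gauss}
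\rho^0=\mathcal N(0,I_p)\quad\Longrightarrow\quad \Gamma_T\le Cp\log(pT/\kappa).
\end{equation}

\subsection{Continuous Time Viewpoint}
In the mean-field ensemble, neurons are indexed by $w_0\sim\rho^0$. They start as in Assumption~\ref{as:1}(iii) and follow
\begin{equation}\label{eq:char}
\dot\omega_t=\E_\mu[r_t\nabla\sigma(x,\theta_t)],\qquad\theta_t=\Sh(\omega_t),\qquad h_t=\E_{\rho^0}\,\sigma(\cdot,\theta_t),
\end{equation}
where $r_t$ is the residual of $h_t$. The law $\varrho_t$ of $\omega_t$ then solves, in the weak sense,
\[
\partial_t\varrho_t=-\nabla_\omega\cdot\big(\varrho_t\,\E_\mu[r_t\nabla\sigma(x,\Sh(\omega))]\big).
\]
This is the PDE of \cite{ksh} written in the mirror variable. The limit theorem of \cite{ksh} requires a bounded $\sigma$ and a $C^2$ potential, and we do not use it.

\subsubsection{Examples}
\emph{ReLU networks.} Let $\phi(x,w)=(w\cdot x)_+$ with $|x|\le1$, and $\nabla\phi=\mathbf 1\{w\cdot x>0\}x$. The gradients at $w$ and $w'$ differ only if $|w\cdot x|\le|w'-w|$. So Assumption~\ref{as:2} holds if
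\[
\mu\{|u\cdot x|\le s\}\le As\qquad\text{for all unit vectors $u$ and all $s>0$}.
\]
Uniform inputs on the ball have $A=O(\sqrt p)$. Arbitrary inputs perturbed by uniform noise on a ball of radius $s_0$ have $A=O(\sqrt p/s_0)$. A bias is included by taking $x=(x',1)/\sqrt2$ with $|x'|\le1$, and a bound on the densities of the one-dimensional marginals of $x'$ then suffices. With a bias, ReLU networks are dense in $L^2$, so $R_B^\star$ decreases to the Bayes risk as $B\to\infty$.

\emph{Smooth base learners.} Let $\varphi(x,u)$ be any model with parameter $u$ on the unit sphere and with uniformly bounded $C^2$ norm in $u$. Examples are erf units and smooth deep networks on bounded inputs. A constant multiple of $\phi(x,w)=|w|\varphi(x,w/|w|)$ satisfies Assumptions~\ref{as:1}(i) and~\ref{as:2} for every $\mu$.

\subsection{Convergence of the Risk}

\begin{theorem}[Global convergence of the PDE]\label{thm:pde}
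Under Assumptions~\ref{as:1} and~\ref{as:2}, system \eqref{eq:char} has a unique solution on $[0,\infty)$ such that $|\omega_t-\omega_0|$ is at most a constant times $|w_0|$ on each bounded time interval. For every $B\ge1$ and $T\ge\max(200,m_2)$,
\begin{equation}\label{eq:rate}
R(h_T)\le R_B^\star+CB\Big(\frac{A\,\Gamma_T^5}{T}\Big)^{1/9}.
\end{equation}
If $\ell(y,\cdot)$ is also $1$-Lipschitz, the last term can be replaced by $CB(A\Gamma_T^3/T)^{1/5}$.
\end{theorem}

Neither the potential nor the initialization depends on $B$ or $T$. By \eqref{eq:gauss}, a single trajectory from Gaussian hidden weights satisfies $\limsup_{T}R(h_T)\le\inf_BR_B^\star$.

\begin{theorem}[One-pass SMD at finite width]\label{thm:smd}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $\kappa'=0$. Let $\delta\in(0,1)$ and $T\ge\max(200,3m_2/\delta)$. Suppose that $K=T/\eta$ is an integer and
\[
n\ge\frac8{\beta_T}\log\frac3{\beta_T\delta},\qquad
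\eta\le\frac{c}{A\,T^{13}\log(nAT/\delta)} .
\]
Then, with probability at least $1-\delta$, the bounds of Theorem~\ref{thm:pde} hold for $R(h^K)$.
\end{theorem}

The step size $\eta=\tau/n$ meets the upper bound once $n$ is large. Taking $\eta$ close to the upper bound gives the following.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $\kappa'=0$ and $\rho^0=\mathcal N(0,I_p)$. For $\epsilon,\delta\in(0,1)$, there are $n,\eta,K$, with $K$ and $\log n$ polynomial in $p,A,B,1/\epsilon,1/\delta$ and $\log(1/\kappa)$, such that $R(h^K)\le R_B^\star+\epsilon$ with probability at least $1-\delta$.
\end{corollary}

Indeed, by \eqref{eq:gauss} the inequality $T\ge CA\Gamma_T^5(B/\epsilon)^9$ holds for a $T$ of polynomial size.

Our last theorem drops Assumption~\ref{as:2}. It covers ReLU networks on finite datasets and on discrete inputs.

\begin{theorem}[Arbitrary data]\label{thm:all}
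Let Assumption~\ref{as:1} hold with $\rho^0=\mathcal N(0,I_p)$. For $B\ge1$ and $\epsilon,\delta\in(0,1)$, there are $T$ and $n_0$, depending only on $p,\kappa,B,\epsilon,\delta$, such that for every $\mu$ and every $n\ge n_0$,
\[
\limsup_{\eta\to0}\ \Prob\big(R(h^{\lfloor T/\eta\rfloor})>R_B^\star+\epsilon\big)\le\delta .
\]
\end{theorem}

\begin{remark}[Width]
A polynomial width cannot be expected in Corollary~\ref{cor}, since agnostic learning of even one ReLU is hard under cryptographic assumptions \cite{dkr}. It is attained for sparse targets. Let $\U$ consist of the unit vectors with at most $k$ nonzero entries. Let the coordinates of $w^0$ be independent, each standard Gaussian with probability $1/p$ and zero otherwise. The argument for \eqref{eq:gauss}, applied to $k$ coordinates, gives $\Gamma_T\le Ck\log(pT/\kappa)$. Hence width $(pAB/(\epsilon\delta\kappa))^{O(k)}$ suffices.
\end{remark}

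\begin{remark}[Scope]
The exponents are large and have not been optimized. Convex methods on exponentially many frozen features do better. The content of the theorems is that a guarantee survives when the hidden layer moves as in SGD. We make no claim for $\kappa=0$, or for non-homogeneous units in their usual parametrization.
\end{remark}

\section{Geometric Interpretation}

This section is informal and is not used in the proofs. In the Riemannian picture of \cite{ksh}, the metric is the Hessian of $\psi$. For $\kappa'=0$ it is Euclidean except on the hyperplane $\{a=0\}$, where it is singular. Off the hyperplane a neuron follows ordinary gradient descent. On it, the hidden weight receives no gradient and stays in place.

A neuron that starts at $w=\lambda u$ leaves the hyperplane when $|\int_0^t\langle r_s,\phi(\cdot,u)\rangle_\mu\,ds|$ reaches $\kappa/\lambda$. The small neurons of a Gaussian initialization therefore act as timers, one for each direction and each level. While the risk is suboptimal, this integral grows linearly in some direction, and timers expire at a steady rate. The neurons released around time $T$ have mass and norm polynomially small in $T$. They become macroscopic in time of order $\log T$, unless the residual moves first. We will see that the flow cannot dissipate enough energy to move the residual that often.

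\section{Proofs}

We prove deterministic estimates for approximate solutions of \eqref{eq:char} and then apply them three times. By Assumption~\ref{as:1}(i), every $g\in\partial\phi(x,w)$ satisfies $|g|\le1$ and Euler's identity $w\cdot g=\phi(x,w)$. Thus $G=(\phi,ag)$ satisfies
\begin{equation}\label{eq:basic}
|G|\le|\theta|,\qquad \theta\cdot G=2\sigma,\qquad
|\sigma(x,\theta')-\sigma(x,\theta)|\le\tfrac12(|\theta|+|\theta'|)|\theta'-\theta|.
\end{equation}
Assumption~\ref{as:1}(ii) gives, pointwise,
\begin{equation}\label{eq:loss}
r^2\le2\ell(y,h),\qquad rh\le1-\ell(y,h),\qquad |r|\le\sqrt2+|h|.
\end{equation}

\subsection{Approximate Flows}
Let the neurons be indexed by a probability space with measure $\pi$. A \emph{$\zeta$-flow} is a measurable family of Lipschitz curves $\omega_t=(\alpha_t,\xi_t)$, with $\alpha_0=0$, $\theta_t=\Sh(\omega_t)$ and $\sup_t|\theta_t|\in L^2(\pi)$, such that for every neuron and almost every $t$
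\begin{equation}\label{eq:flow}
\dot\omega_t=\E_\mu[r_tG_t]+e_t,\qquad G_t=(\phi(x,w_t),a_tg_t),\qquad |e_t|\le\zeta|\theta_t|.
\end{equation}
Here $g_t(z)\in\partial\phi(x,w_t)$ is measurable, and $r_t$ is the residual of $h_t=\E_\pi\sigma(\cdot,\theta_t)$. We write
\[
R_t=R(h_t),\qquad M_t=\|\theta_t\|_\pi,\qquad v_t=\|\dot\theta_t\|_\pi .
\]
Let $P_t$ be the projection onto the nonzero coordinates of $\theta_t$. A Lipschitz function has zero derivative almost everywhere on its zero set. Hence, almost everywhere,
\begin{equation}\label{eq:P}
\dot\theta_t=P_t\dot\omega_t,\qquad \dot\omega_t\cdot\dot\theta_t=|\dot\theta_t|^2,\qquad a_t\dot a_t=a_t\dot\alpha_t,\qquad w_t\cdot\dot w_t=w_t\cdot\dot\xi_t .
\end{equation}
In particular the usual balance law \cite{dhl,woj} holds approximately:
\begin{equation}\label{eq:balance}
\Big|\frac d{dt}\big(|w_t|^2-a_t^2\big)\Big|\le2\zeta|\theta_t|^2 .
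\end{equation}

We call a $\zeta$-flow on $[0,2T]$ \emph{admissible for $T$} if $T\ge200$, $\zeta\le T^{-3}$, $M_0^2\le T$, and
\begin{equation}\label{eq:reservoir}
\pi\{|w_0-\lambda u|\le3\kappa T^{-3}\}\ge\beta_T/2\qquad\text{for all }u\in\U,\ 0\le\lambda\le\kappa .
\end{equation}

\begin{lemma}\label{lem:energy}
For an admissible flow and $0\le s\le t\le2T$,
\[
M_t^2\le10T,\qquad R_t\le2,\qquad \|r_t\|_\mu\le2,\qquad\int_0^{2T}v^2\le3,
\]
\[
-10T^{-4}\le R_s-R_t\le\frac32\int_s^tv^2+10T^{-4}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, \eqref{eq:loss} and \eqref{eq:P}, $\frac d{dt}M_t^2\le4\langle r_t,h_t\rangle_\mu+2\zeta M_t^2\le4+2\zeta M_t^2$. So $M_t^2\le9Te^{4\zeta T}\le10T$. The chain rule gives $\dot h_t=\E_\pi[G_t\cdot\dot\theta_t]$, and therefore
\begin{equation}\label{eq:dissip}
\dot R_t=-v_t^2+\E_\pi[e_t\cdot\dot\theta_t].
\end{equation}
The last term is at most $\zeta M_tv_t\le v_t^2/2+5T^{-5}$ in absolute value. Integrate, and use $R_0\le1$, $R_t\ge0$ and $\|r_t\|_\mu^2\le2R_t$.
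\end{proof}

\subsection{Release Times}
In this subsection and the next, the flow is admissible for $T$, and we suppose that for some $\gamma\in(0,1]$
\begin{equation}\label{eq:bad}
R_T>R_B^\star+2B\gamma\qquad\text{and}\qquad W:=200\,\Gamma_T/\gamma\le T .
\end{equation}
Since $\Gamma_T\ge1$, we have $\gamma T\ge200$.

\begin{lemma}\label{lem:times}
There is $u\in\U$ such that $Z_t:=\int_0^t\langle r_s,\phi(\cdot,u)\rangle_\mu\,ds$ satisfies $|Z_T|\ge\gamma T$. Let $t_j$ be the first time at which $|Z_t|=j$, and put
\[
\mathcal J=\{j\in\mathbb N:\ 1\le j\le\gamma T-2,\ \ t_{j+2}-t_j\le4/\gamma\},\qquad I_j=[t_j,t_j+W].
\]
For every integrable $f\ge0$ there is $j\in\mathcal J$ with
\begin{equation}\label{eq:pigeon}
\int_{I_j}f\le\frac{12W}{\gamma T}\int_0^{2T}f .
\end{equation}
\end{lemma}
\begin{proof}
Choose $h^\star$ in the definition of $R_B^\star$ with $R_T-R(h^\star)>2B\gamma$. By convexity,
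\[
\langle r_t,h^\star\rangle_\mu\ge R_t-R(h^\star)+\langle r_t,h_t\rangle_\mu .
\]
Also $\frac12\frac d{dt}\|a_t\|_\pi^2\le\langle r_t,h_t\rangle_\mu+\zeta M_t^2$ and $a_0=0$, so $\int_0^T\langle r_t,h_t\rangle_\mu\,dt\ge-10/T$. With Lemma~\ref{lem:energy} we get
\[
\int_0^T\langle r_t,h^\star\rangle_\mu\,dt\ge2B\gamma T-1>B\gamma T .
\]
Since $|\nu|(\U)\le B$, the direction $u$ exists.

The sum of $t_{j+2}-t_j$ over $1\le j\le\gamma T-2$ is at most $2T$. So at most $\gamma T/2$ of its terms exceed $4/\gamma$, and $|\mathcal J|\ge\gamma T/2-3\ge\gamma T/4$. Since $Z$ is $2$-Lipschitz, $t_{j+1}-t_j\ge1/2$. Each time therefore lies in at most $2W+1\le3W$ of the intervals $I_j\subset[0,2T]$. Averaging over $\mathcal J$ gives \eqref{eq:pigeon}.
\end{proof}

\subsection{The Residual Must Move after Each Release}

\begin{lemma}\label{lem:growth}
Let $c_0=10^{-3}$. For every $j\in\mathcal J$,
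\[
\int_{I_j}\|r_t-r_{t_j}\|_\mu^2\,dt>c_0\gamma\qquad\text{and}\qquad\int_{I_j}\|\dot r_t\|_\mu\,dt>c_0\gamma .
\]
\end{lemma}
\begin{proof}
Suppose one of the inequalities fails. Put $\bar r_t=r_{t_j}$ if it is the first, and $\bar r_t=r_t$ otherwise. With $d_t=\|r_t-\bar r_t\|_\mu$ and $b_t=\|\dot{\bar r}_t\|_\mu$, we have in both cases
\begin{equation}\label{eq:quiet}
\|\bar r_t\|_\mu\le2,\qquad\int_{I_j}(d_t^2+b_t)\,dt\le c_0\gamma .
\end{equation}
By Cauchy--Schwarz, $\int d_t\,dt\le\sqrt{Lc_0}$ on subintervals of $I_j$ of length at most $L/\gamma$. Write $V_t(w)=\langle\bar r_t,\phi(\cdot,w)\rangle_\mu$.

Let $\lambda=\kappa/(j+1)\ge\kappa/T$, and take any neuron with $|w_0-\lambda u|\le3\kappa T^{-3}$. Divide its trajectory by $\lambda$. By homogeneity \eqref{eq:flow}, \eqref{eq:P} and \eqref{eq:balance} still hold, with the same $r_t$. The threshold for $\alpha$ becomes $j+1$, and $|w_0-u|\le3T^{-2}$.

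\emph{Step 1: release.} Let $t'$ be the first time at which $|\alpha_t|=j+1$. For $t\le\min(t',T)$ we have $a_t=0$, so $|\dot w_t|\le\zeta|w_t|$ and $|w_t-u|\le5T^{-2}$. It follows that
\[
|\alpha_t-Z_t|\le T(10T^{-2}+2\zeta)\le1/4 .
\]
Hence $t_j<t'<t_{j+2}$. Changing the signs of $\phi,g,\alpha,a,Z$ together if necessary, we may assume $\alpha_{t'}=j+1$. Then
\[
\tfrac34\le Z_{t'}-Z_{t_j}\le\int_{t_j}^{t'}(V_t(u)+d_t)\,dt\le(t'-t_j)\big(V_{t'}(u)+c_0\gamma\big)+2\sqrt{c_0}.
\]
Since $t'-t_j\le4/\gamma$, we obtain $V_{t'}(w_{t'})\ge\gamma/8-c_0\gamma-10T^{-2}\ge\gamma/9$.

\emph{Step 2: the output weight catches up.} Let $t''$ be the first time after $t'$ at which one of the following occurs:
\[
a_t=\tfrac12,\qquad |\theta_t|=2,\qquad\alpha_t=j,\qquad t=t'+10/\gamma .
\]
Then $t''\le t_j+14/\gamma$, so $t''\in I_j$. On $[t',t'']$ we have $0\le a_t\le1/2$. By \eqref{eq:balance},
\[
|\theta_t|^2\le2a_t^2+|w_{t'}|^2+8\zeta T\le2,
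\]
which excludes the second event. Let $\bar g_t=\E_\mu[\bar r_tg_t]$, and let $P_t$ act on the $w$ coordinates. The chain rule and \eqref{eq:P} give
\[
\frac d{dt}V_t(w_t)\ge\bar g_t\cdot\dot w_t-2b_t
\ge a_t\big(|P_t\bar g_t|^2-|P_t\bar g_t|\,d_t\big)-4\zeta-2b_t
\ge-\frac{d_t^2}8-4\zeta-2b_t .
\]
So $V_t(w_t)\ge\gamma/9-2c_0\gamma-4T^{-2}\ge\gamma/10$ on $[t',t'']$. Since $\dot\alpha_t\ge V_t(w_t)-2d_t-2\zeta$,
\[
\alpha_t-(j+1)\ge\frac\gamma{10}(t-t')-2\sqrt{10c_0}-2T^{-2}\ge\frac\gamma{10}(t-t')-\frac14 .
\]
This excludes the last two events. Hence $a_{t''}=1/2$, and the ratio
\[
\chi_t:=2a_tV_t(w_t)/|\theta_t|^2
\]
satisfies $\chi_{t''}\ge\gamma/20$.

\emph{Step 3: exponential growth.} Since $|\dot\theta_t|\le3|\theta_t|$, the neuron never reaches the origin. Let $F_t=\E_\mu[\bar r_tG_t]$. Then $\theta_t\cdot F_t=\chi_t|\theta_t|^2$, and $\dot\omega_t=F_t+e_t'$ with $|e_t'|\le(d_t+\zeta)|\theta_t|$. The vector $q_t=P_tF_t-\chi_t\theta_t$ is orthogonal to $\theta_t$, so
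\[
(F_t-\chi_t\theta_t)\cdot\dot\theta_t=q_t\cdot(F_t+e_t')=|q_t|^2+q_t\cdot e_t'\ge-|e_t'|^2/4 .
\]
Using $|\sigma|\le|\theta|^2/2$, we find
\[
\dot\chi_t=\frac2{|\theta_t|^2}\Big((F_t-\chi_t\theta_t)\cdot\dot\theta_t+\langle\dot{\bar r}_t,\sigma(\cdot,\theta_t)\rangle_\mu\Big)\ge-d_t^2-\zeta^2-b_t .
\]
By \eqref{eq:quiet}, $\chi_t\ge\gamma/25$ on $[t'',t_j+W]$. On this interval,
\[
\frac d{dt}\log|\theta_t|\ge\chi_t-d_t-\zeta\ge\frac\gamma{50}-\frac{25d_t^2}{2\gamma}-\zeta .
\]
Since $|\theta_{t''}|\ge1/2$, we conclude that $\log|\theta_{t_j+W}|\ge\gamma W/50-2=4\Gamma_T-2$.

Undo the scaling. By \eqref{eq:reservoir}, the estimate applies to a set of neurons of mass at least $\beta_T/2$. Lemma~\ref{lem:energy} then gives
\[
10T\ge M_{t_j+W}^2\ge\frac{\beta_T}2\cdot\frac{\kappa^2}{T^2}\,e^{8\Gamma_T-4}.
\]
By \eqref{eq:beta} this implies $e^{5\Gamma_T}\le20e$, which contradicts $\Gamma_T\ge1$.
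\end{proof}

\subsection{Moving the Residual Costs Energy}
The direct bound $|\dot r_t|\le M_tv_t$ is too weak for a polynomial rate, because $M_t$ may be of order $\sqrt T$. We use instead the Bregman identity behind the regret analysis of mirror descent \cite{bt,ah}. First note that Assumption~\ref{as:2} gives, for $\theta=(a,w)$ with $|a|\le2|w|$ and any $\theta'$,
\begin{equation}\label{eq:lip}
\E_\mu|\nabla\sigma(x,\theta')-\nabla\sigma(x,\theta)|\le|\theta'-\theta|+|a|\,\E_\mu|\nabla\phi(x,w')-\nabla\phi(x,w)|\le3A|\theta'-\theta| .
\end{equation}

\begin{proposition}\label{prop}
Let Assumption~\ref{as:2} hold. Consider a flow that is admissible for $T$, with $g_t=\nabla\phi(x,w_t)$ and $|a_t|\le2|w_t|$ throughout. Then $R_T$ satisfies the bounds of Theorem~\ref{thm:pde}.
\end{proposition}
\begin{proof}
Take any interval $I=[s,s+W]\subset[0,2T]$ and put $D=\int_Iv^2$. For $t\in I$ we have $\|\theta_s-\theta_t\|_\pi^2\le WD$. Define the linearization error
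\[
Q_t(x)=h_s(x)-h_t(x)-\E_\pi[\nabla\sigma(x,\theta_t)\cdot(\theta_s-\theta_t)] .
\]
Integrating \eqref{eq:lip} along segments gives $\E_\mu|Q_t|\le\frac32AWD$. By \eqref{eq:basic} and Lemma~\ref{lem:energy}, $\sup_x|Q_t|\le7\sqrt{TWD}$. Hence
\begin{equation}\label{eq:rem}
|\langle r_t,Q_t\rangle_\mu|\le2\big(\sup|Q_t|\cdot\E_\mu|Q_t|\big)^{1/2}\le7A^{1/2}T^{1/4}(WD)^{3/4}.
\end{equation}
Since $\ell(y,\cdot)$ is convex with $1$-Lipschitz derivative,
\begin{align*}
\tfrac12\|r_t-r_s\|_\mu^2&\le R_s-R_t+\langle r_t,h_s-h_t\rangle_\mu\\
&=R_s-R_t+\langle r_t,Q_t\rangle_\mu+\E_\pi[(\dot\omega_t-e_t)\cdot(\theta_s-\theta_t)] .
\end{align*}
The term containing $e_t$ is at most $20T^{-2}$ in absolute value. Since $\theta_t=\nabla\psi^*(\omega_t)$ and $\psi^*$ is convex, every neuron satisfies
\[
\int_I\dot\omega_t\cdot(\theta_s-\theta_t)\,dt=-\big[\psi^*(\omega_{s+W})-\psi^*(\omega_s)-\nabla\psi^*(\omega_s)\cdot(\omega_{s+W}-\omega_s)\big]\le0 .
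\]
Integrating over $I$ and using Lemma~\ref{lem:energy}, we obtain
\begin{equation}\label{eq:window}
\int_I\|r_t-r_s\|_\mu^2\,dt\le CW\big(D+T^{-2}+A^{1/2}T^{1/4}(WD)^{3/4}\big).
\end{equation}

Now let $\gamma=C_1(A\Gamma_T^5/T)^{1/9}$, where $C_1$ is a large absolute constant. We claim that $R_T\le R_B^\star+2B\gamma$. If $\gamma>1$, this follows from $R_T\le2$. Otherwise $W=200\Gamma_T/\gamma\le T$, so a failure of the claim implies \eqref{eq:bad}. Lemma~\ref{lem:times} with $f=v^2$ then gives $j\in\mathcal J$ with $D\le36W/(\gamma T)$ on $I_j$. By Lemma~\ref{lem:growth} and \eqref{eq:window},
\[
c_0\gamma<\frac{CW^2}{\gamma T}+\frac{CA^{1/2}W^{5/2}}{\gamma^{3/4}T^{1/2}}\le CC_1^{-9}\gamma^6+CC_1^{-9/2}\gamma^{5/4}.
\]
This is false for large $C_1$, which proves \eqref{eq:rate}.

If the loss is $1$-Lipschitz, then $|r_t|\le1$, and the right side of \eqref{eq:rem} can be replaced by $\frac32AWD$. With $\gamma=C_1(A\Gamma_T^3/T)^{1/5}$, the same argument ends in the contradiction $c_0\gamma<CAW^3/(\gamma T)\le CC_1^{-5}\gamma$.
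\end{proof}

\subsection{Proof of Theorem~\ref{thm:pde}}
Regard $\omega-\omega_0$ as a measurable function of $w_0$, vanishing at $w_0=0$, in the Banach space with norm $\sup|\omega-\omega_0|/|w_0|$. On the right side of \eqref{eq:char}, replace $a$ by its projection onto $[-2|w|,2|w|]$. By \eqref{eq:basic}, \eqref{eq:loss} and \eqref{eq:lip}, the modified right side is Lipschitz on bounded sets. So there is a unique local solution.

While $|a_t|<2|w_t|$, the balance law \eqref{eq:balance} with $\zeta=0$ gives $|w_t|^2-a_t^2=|w_0|^2$. Hence the projection never acts. Conversely, every solution of \eqref{eq:char} obeys this law and so solves the modified system. By \eqref{eq:dissip} the risk is nonincreasing, so $|\dot\theta_t|\le|\dot\omega_t|\le2|\theta_t|$. Thus $|\theta_t|\le e^{2t}|w_0|$, and the solution is global.

With $\pi=\rho^0$, the solution is a $0$-flow that is admissible for every $T\ge\max(200,m_2)$. Proposition~\ref{prop} completes the proof. \qed

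\subsection{Proof of Theorem~\ref{thm:smd}}
For the analysis, continue the algorithm to step $2K$ with further independent samples. Let $\pi$ be uniform on the $n$ neurons. We show that an interpolation of the iterates satisfies the hypotheses of Proposition~\ref{prop}.

\emph{Initialization.} By Markov's inequality, $M_0^2\le T$ except with probability $\delta/3$. Take a maximal $2\kappa T^{-3}$-separated subset of $\{\lambda u:u\in\U,\ 0\le\lambda\le\kappa\}$. The open balls of radius $\kappa T^{-3}$ around its points are disjoint and have $\rho^0$-mass at least $\beta_T$. So there are at most $1/\beta_T$ of them. By Chernoff's bound, all of them contain at least $n\beta_T/2$ neurons, except with probability $\beta_T^{-1}e^{-n\beta_T/8}\le\delta/3$. Each ball in \eqref{eq:reservoir} contains one of these balls, so \eqref{eq:reservoir} holds.

\emph{Pathwise bounds.} In each coordinate, $|\Sh(\omega')|$ is the distance from $\omega'$ to an interval that contains $\omega-\Sh(\omega)$. So, coordinatewise,
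\begin{equation}\label{eq:shrink}
|\theta_i^{k+1}|\le|\theta_i^k+\eta r^k\nabla\sigma|.
\end{equation}
Write $\ell^k$ for the loss on the current sample. As long as $\eta\|\theta^k\|_\pi^2\le2$, equations \eqref{eq:basic} and \eqref{eq:loss} give
\begin{equation}\label{eq:moment}
\|\theta^{k+1}\|_\pi^2\le\|\theta^k\|_\pi^2+4\eta(1-\ell^k)+2\eta^2\ell^k\|\theta^k\|_\pi^2\le\|\theta^k\|_\pi^2+4\eta .
\end{equation}
By induction, $\|\theta^k\|_\pi^2\le9T$ and $\sup|r^k|\le5T$ for $k\le2K$. Since $\kappa'=0$, the update of $w$ is a plain gradient step. Using \eqref{eq:shrink} for $a$, and $|\phi|\le|w||\nabla\phi|$, we get
\[
|w^{k+1}|^2-(a^{k+1})^2\ge\big(|w^k|^2-(a^k)^2\big)\big(1-\eta^2(r^k)^2|\nabla\phi|^2\big).
\]
Hence $|a_i^k|\le|w_i^k|$ for all $i$ and all $k\le2K$.

\emph{Interpolation.} Let $\Delta=c_1/(AT^5)$, where $c_1$ is a small absolute constant. Cut $[0,T]$ and $[T,2T]$ into blocks of length between $\Delta/2$ and $\Delta$, with endpoints at multiples of $\eta$. Let $\omega_t$ equal $\omega^{t/\eta}$ at the endpoints and be linear on each block.

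Fix a block, and let $\Theta=(\theta_i)$ be the state at its start. A step changes $\omega_i$ by at most $5T\eta|\theta_i^k|$. So every iterate and every interpolated state $\Theta'$ in the block satisfies
\[
|\theta_i'-\theta_i|\le(e^{5T\Delta}-1)|\theta_i|\le6T\Delta|\theta_i| .
\]
In particular $|a_i'|\le2|w_i'|$ and $|\theta_i|/2\le|\theta_i'|\le2|\theta_i|$. By \eqref{eq:basic}, the residuals of $\Theta$ and $\Theta'$ differ uniformly by at most $CT^2\Delta$. With \eqref{eq:lip}, the mean update $H_i(\Theta)=\E_\mu[r\nabla\sigma(x,\theta_i)]$ therefore satisfies
\[
|H_i(\Theta')-H_i(\Theta)|\le CAT^2\Delta\,|\theta_i| .
\]

The vectors $\omega_i^{k+1}-\omega_i^k-\eta H_i(\Theta^k)$ are martingale differences of norm at most $20T\eta|\theta_i|$. A sum of $N$ martingale differences of norm at most $b$ in a Hilbert space has norm above $t$ with probability at most $2e^{-t^2/(2Nb^2)}$ \cite[Theorem 3.5]{pinelis}. Apply this conditionally on the start of each block, and take a union bound over the $n$ neurons and the at most $4T/\Delta$ blocks. Except with probability $\delta/3$, the interpolation satisfies \eqref{eq:flow} with $g_t=\nabla\phi(x,w_t)$ and
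\[
\zeta\le CAT^2\Delta+CT\sqrt{\frac\eta\Delta\log\frac{24nT}{\Delta\delta}} .
\]
This is at most $T^{-3}$ if first $c_1$ and then the constant $c$ in the theorem are chosen small enough. Proposition~\ref{prop} now applies, and $h_T=h^K$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}
Let $\gamma=\epsilon/(4B)$, $m=\sqrt{2p/\delta}$ and $T_k=2^k$. By \eqref{eq:gauss}, $\Gamma_{T_k}=O(k)$. Choose $k_0$ such that $T_k\ge\max(m^2,200\Gamma_{T_k}/\gamma)$ for all $k\ge k_0$. Since the harmonic series diverges, there is $k_1$ with
\begin{equation}\label{eq:harmonic}
\sum_{k=k_0}^{k_1}\frac{c_0\gamma^3}{2400\,\Gamma_{T_k}}>8(m+1).
\end{equation}
Put $T=2T_{k_1}$. As in the previous proof, there is $n_0$ such that for $n\ge n_0$ the following event has probability at least $1-\delta$: $M_0\le m$, and \eqref{eq:reservoir} holds for each $T_k$ with $k_0\le k\le k_1$. Fix $n$ and an initialization in this event.

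\emph{Every $0$-flow from this initialization has $R_T\le R_B^\star+\epsilon/2$.} Suppose not. By \eqref{eq:dissip}, $R_t$ is nonincreasing and $\int_0^Tv^2\le1$. So \eqref{eq:bad} holds for each $T_k$. Lemma~\ref{lem:times} with $f=\|\dot r_t\|_\mu$ and the second inequality of Lemma~\ref{lem:growth} give
\[
\frac1{T_k}\int_0^{2T_k}\|\dot r_t\|_\mu\,dt\ge\frac{c_0\gamma^3}{2400\,\Gamma_{T_k}} .
\]
On the other hand, $|\dot r_t|\le|\dot h_t|\le M_tv_t$ and $M_t\le m+\int_0^tv$. We use Cauchy--Schwarz and Hardy's inequality $\int_0^T(t^{-1}\int_0^tv)^2dt\le4\int_0^Tv^2$ to obtain
\[
\sum_{k=k_0}^{k_1}\frac1{T_k}\int_0^{2T_k}\|\dot r_t\|_\mu\,dt\le4\int_0^T\frac{(m+\int_0^tv)\,v_t}{\max(t,1)}\,dt\le4(\sqrt2\,m+2).
\]
This contradicts \eqref{eq:harmonic}.

\emph{From flows to iterates.} The bound \eqref{eq:moment} uses neither Assumption~\ref{as:2} nor $\kappa'=0$. So for small $\eta$, the iterates and their update directions are bounded up to time $T$, uniformly in $\eta$. By Doob's inequality, the martingale part of \eqref{eq:smd} tends to zero uniformly on $[0,T]$, in probability.

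Suppose that the conditional probability of $R(h^{\lfloor T/\eta\rfloor})>R_B^\star+\epsilon$ does not tend to zero. Then there are step sizes $\eta_l\to0$ and sample paths on which this inequality holds and the martingale parts tend to zero uniformly. Pass to a subsequence along which the paths $\omega^{\lfloor t/\eta_l\rfloor}$ converge uniformly to a Lipschitz curve $\omega_t$. We may also assume that, for each neuron, $g^{(l)}_t=\nabla\phi(x,w^{\lfloor t/\eta_l\rfloor})$ converges weakly in $L^2(dt\otimes\mu)$ to some $g_t$.

For each rational vector $q$, Fatou's lemma and upper semicontinuity of $\partial\phi$ give, almost everywhere,
\[
q\cdot g_t\le\limsup_l\,q\cdot g^{(l)}_t\le\max\{q\cdot g:g\in\partial\phi(x,w_t)\}.
\]
Since $\partial\phi(x,w_t)$ is compact and convex, it contains $g_t$ almost everywhere. All other factors in the mean update converge uniformly. Passing to the limit in the summed form of \eqref{eq:smd} shows that $\omega_t$ is a $0$-flow. Its risk at time $T$ is at least $R_B^\star+\epsilon$, a contradiction. Dominated convergence over the initialization finishes the proof. \qed

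\section{Conclusion}
We showed that an arbitrarily small $\ell_1$ term in the mirror potential makes SMD globally convergent on wide homogeneous ensembles. Under Assumption~\ref{as:2}, it also learns the Barron class with polynomially many samples. The proof uses the potential to hold some neurons in reserve until the accumulated residual calls for them. We do not know the optimal exponents, or whether a polynomial rate holds for ReLU networks without Assumption~\ref{as:2}. Another question is whether the same mechanism works when several ensemble layers are composed.

\begin{thebibliography}{99}
\small
\bibitem{ah} N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. \emph{ICLR}, 2019.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory}, 39, 1993.
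\bibitem{bt} A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Oper. Res. Lett.}, 31, 2003.
\bibitem{brtb} L. Bungert, T. Roith, D. Tenbrinck and M. Burger. A Bregman learning framework for sparse neural networks. \emph{JMLR}, 23, 2022.
\bibitem{chizat} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.}, 194, 2022.
\bibitem{chizatL} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem{cb} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{cccf} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
\bibitem{ddkl} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20, 2020.
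\bibitem{dkr} I. Diakonikolas, D. M. Kane and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.
\bibitem{dhl} S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{gb} M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.
\bibitem{hrbb} T. J. Heeringa, T. Roith, C. Brune and M. Burger. Learning a sparse representation of Barron functions with the inverse scale space flow. arXiv preprint, 2023.
\bibitem{ksh} T. Kargin, F. Salehi and B. Hassibi. Stochastic mirror descent in average ensemble models. arXiv:2210.15323, 2022.
\bibitem{lsb} Y. Lunk, S. J. Scott and L. Bungert. Sparse training of neural networks based on multilevel mirror descent. arXiv:2602.03535, 2026.
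\bibitem{mmn} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nws} A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem{ppp} R. Petit, C. Poon and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem{rve} G. Rotskoff and E. Vanden-Eijnden. Trainability and accuracy of artificial neural networks: an interacting particle system approach. \emph{Comm. Pure Appl. Math.}, 75, 2022.
\bibitem{ss} J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. \emph{SIAM J. Appl. Math.}, 80, 2020.
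\bibitem{wllm} C. Wei, J. D. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\bibitem{woj} S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.
\bibitem{yogd} W. Yin, S. Osher, D. Goldfarb and J. Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. \emph{SIAM J. Imaging Sci.}, 1, 2008.
\end{thebibliography}

\end{document}
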